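# Generalized flows from polylogarithmically many ordinary flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a sum of $m$ convex functions, each applied to a linear form in at most two variables. Suppose that the coefficients and Lipschitz constants are at most $W$. We give a deterministic algorithm that minimizes $F$ over $[-W,W]^n$ within additive error $\epsilon$. It uses $m\log^{O(1)}(mW/\epsilon)$ real arithmetic operations and $\log^{O(1)}(mW/\epsilon)$ ordinary minimum-cost flow computations of nearly-linear size.

As a consequence, minimum-cost generalized flow with data bounded by $W$ can be solved, within additive error $\epsilon$ in cost and conservation, in deterministic time
$$m^{1+o(1)}\log^{O(1)}(mW/\epsilon).$$
With the recently announced nearly-linear time algorithm for ordinary flows, the expected time is
$$m\log^{O(1)}(mW/\epsilon).$$
The same bounds hold for bounded linear programs with two variables per inequality, again within additive error $\epsilon$. The best earlier bound we know of is $m+n^{1.5}$, up to logarithmic factors. The algorithm keeps two feasible points that enclose a nearly optimal solution, and repeatedly replaces the worse of the two.

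## 1 Introduction

Nearly-linear time solvers for symmetric diagonally dominant (SDD) systems, such as those of Spielman and Teng [ST04] and of Koutis, Miller and Peng [KMP10], are graph algorithms. They minimize weighted sums of terms $(x_u-x_w)^2$. Two reductions extend their reach. The double cover [Gre96] handles terms $(x_u+x_w)^2$, and diagonal scaling [DS08] handles terms $(ax_u+bx_w)^2$. So for least squares, a matrix with two nonzero entries per row is no harder than a graph, up to logarithmic factors in the size and conditioning.

One use of SDD solvers listed in [KMP10] is the *generalized flow* problem. Here a unit of flow entering an arc $e$ leaves it as $g_e$ units, where $g_e$ is the *gain* of the arc. Gains model leakage, currency exchange, and the assignment of jobs to unrelated machines. The constraint matrix has two nonzero entries per arc, so each step of an interior point method reduces to SDD systems. However, the known methods of this kind take polynomially many steps.

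Ordinary flows, in which every gain is $1$, can now be computed in almost-linear time [CKL+22, BCK+23], and a nearly-linear time algorithm has been announced [MCF26]. To our knowledge, the fastest high-accuracy algorithm for generalized flow still takes $\tilde O(m+n^{1.5})$ time [JKLS25].

In this paper we show that the reduction to graphs is not special to least squares. It holds for linear programs and for arbitrary Lipschitz convex costs, when the variables are bounded and a small additive error is allowed. The overhead is polylogarithmic in the size, the magnitude of the data, and the inverse error.

Section 2 fixes notation and states the flow algorithms that we call. Section 3 reviews earlier work. Section 4 states the results and outlines the method. Sections 5 and 6 contain the two main routines, and Section 7 assembles the solver. The Appendix gives pseudocode for the whole solver and proves two standard lemmas.

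## 2 Preliminaries

Inequalities, products and logarithms of vectors are taken coordinatewise. We write $x\wedge y$ and $x\vee y$ for the coordinatewise minimum and maximum, and $x_+=x\vee \mathbf 0$. A *$\delta$-minimizer* is a point whose value exceeds the minimum by at most $\delta$.

A function $\Phi$ on a box is *submodular* if
$$\Phi(x\wedge y)+\Phi(x\vee y)\le \Phi(x)+\Phi(y).$$
A smooth function whose mixed second derivatives are nonpositive is submodular [Top78].

A *two-sparse function* of size $m$ and magnitude $K\ge2$ is a function
$$F(x)=\sum_{i=1}^m\psi_i(a_i^Tx)$$
on a box $X\subseteq[-K,K]^n$, subject to two conditions. Each $a_i$ has at most two nonzero entries, of absolute value at most $K$. Each $\psi_i$ is convex and $K$-Lipschitz on the interval $a_i^TX$. We assume that every variable occurs, so $n\le 2m$.

We call $F$ a *network function* if each $a_i^Tx$ is a variable or a difference of two variables. We call it a *hinge function* if each $\psi_i(z)$ is linear or has the form $\lambda(z-z_0)_+$ with $\lambda\ge0$ and $z_0\in a_i^TX$.

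We count exact operations on real numbers, including $\exp$, $\ln$ and evaluations of the $\psi_i$. The flow instances that we create have integer data, and we solve them with the following result.

**Theorem 2.1.** *Consider a minimum-cost flow problem on a connected directed graph with $m$ arcs, whose capacities, costs and demands are integers of absolute value at most $U\ge 2$. An optimal flow and optimal vertex prices can be computed*

1. *deterministically, in time $m^{1+o(1)}\log^{O(1)}U$* [BCK+23];
2. *in expected time $m\log^{O(1)}(mU)$* (Theorem 2.1 of the preprint [MCF26]).

A routine that returns only flows also yields prices. Attach a new source to all vertices of the optimal residual graph, and send one unit to each vertex at minimum cost, with non-binding capacities. The support of this flow reaches every vertex along shortest paths, so a graph search gives the distances.

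The next two lemmas are proved in the Appendix. In both, $0<\delta<1$ and $\ell=\log(mK/\delta)$.

**Lemma 2.2.** *Finding a $\delta$-minimizer of a two-sparse function of size $m$ and magnitude $K$ reduces to finding $(\delta/8)$-minimizers of $O(\ell)$ hinge functions. These have the same box and the same linear forms, size $O(m\ell)$, and magnitude $2K$.*

**Lemma 2.3.** *A $\delta$-minimizer of a network function of size $m$ and magnitude $K$ can be found with $O(\ell)$ minimum-cost flow computations, each with $O(m\ell)$ arcs and $O(\ell)$-bit integer data.*

Both reductions use $m\ell^{O(1)}$ further operations.

## 3 Prior work on generalized flows and related problems

Combinatorial algorithms for generalized flow change the unit of measurement at each vertex, so that the useful arcs have gain close to $1$. This is called *relabeling*. Goldberg, Plotkin and Tardos [GPT91] combined it with ordinary minimum-cost flow computations to solve generalized maximum flow, using polynomially many calls. Tardos and Wayne [TW98] simplified this line of work by rounding the gains. Wayne [Way02] gave a combinatorial algorithm for the minimum-cost problem, and Dadush et al. [DKN+24] gave a strongly polynomial one. These algorithms can find exact solutions, but they are far from linear time.

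Daitch and Spielman [DS08] brought SDD solvers to the problem. They reduced symmetric M-matrix systems to SDD systems by computing a diagonal scaling, and obtained $\tilde O(m^{1.5})$ time for lossy flows with additive error. Here and in the Introduction, $\tilde O$ hides logarithmic factors in the size, the data and the error. The scaling step was later extended in [AJSS19]. Faster SDD solvers [KMP10, JS21] improve only the hidden factors in this bound. Lee and Sidford [LS14] reduced it to $\tilde O(m\sqrt n)$. Jiang, Kapralov, Li and Sidford [JKLS25] reached $\tilde O(m+n^{1.5})$, which is nearly linear when $m\ge n^{1.5}$.

We use several known ideas.

- Our change of variables is a relabeling.
- The double cover is used for SDD matrices in [Gre96] and for two-variable inequalities in [HMNT93].
- Comparing minimizers through $\wedge$ and $\vee$ is the method of Topkis [Top78].
- Lemmas 2.2 and 2.3 are variants of piecewise linear scaling [HS90, AHO03] and iterative refinement [AKPS19].
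- Section 5 uses the stability of exponentials on small boxes, as box-constrained Newton methods do [CMTV17].
- The decay argument in Section 6 is modeled on De Giorgi's truncation method for elliptic equations [DeG57].

## 4 Our contribution

We work with vertex prices. After standard reductions, the task is to minimize $b^Tx$ subject to constraints $x_w\le g_ex_u+\alpha_e$ with $g_e>0$. When all gains equal $1$, this is the dual of an ordinary flow problem.

Suppose that we have two feasible points $x^0\le x^1$ with an optimum between them. Rescale the variables so that these points become $\mathbf 0$ and $\mathbf 1$. Then $g_e-1$ is the difference between the slacks of the constraint at the two points. So the gain is a perturbation no larger than slack that we already have. In Section 5 we use this to solve the problem by ordinary flows, violating each constraint by only a small fraction of that slack.

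To repeat the step we need a better pair of points that still encloses an optimum *in every coordinate*. A nearly optimal objective value does not provide this, since gains can amplify a small error at one vertex into a large error at another. In Section 6 we compute a decreasing sequence of approximate solutions. The objective for each one is reweighted by the logarithm of its predecessor. We show that the part of the solution lying above the optimum decays geometrically along the sequence. The decay is measured by the optimal flow, which the algorithm does not need to know.

This gives our main result.

**Theorem 4.1.** *Let $F$ be a two-sparse function of size $m$ and magnitude $W$ on $[-W,W]^n$. Let $0<\epsilon<1$ and $\Lambda=\log(mW/\epsilon)$. A deterministic algorithm finds an $\epsilon$-minimizer of $F$ using $m\Lambda^{O(1)}$ operations and $\Lambda^{O(1)}$ ordinary minimum-cost flow computations. Each flow instance has $m\Lambda^{O(1)}$ arcs and integer data of $\Lambda^{O(1)}$ bits.*

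Combining it with Theorem 2.1 gives the running times.

**Corollary 4.2.** *In the setting of Theorem 4.1, an $\epsilon$-minimizer can be found in deterministic time $m^{1+o(1)}\Lambda^{O(1)}$. With the algorithm of* [MCF26]*, it can be found in expected time $m\Lambda^{O(1)}$.*

### 4.1 Implications for generalized flows and linear programs

**Corollary 4.3.** *Let $A\in\mathbb R^{m\times n}$ have at most two nonzero entries per row and no zero column. Let all entries of $A,c,d,u$ be at most $W$ in absolute value. The following can be computed within the bounds of Corollary 4.2, provided that the program in question is feasible.*

1. *For $\mathrm{OPT}=\min\{c^Tf: A^Tf=d,\ 0\le f\le u\}$, a vector $f$ with*
$$0\le f\le u,\qquad \|A^Tf-d\|_1\le\epsilon,\qquad c^Tf\le \mathrm{OPT}+\epsilon.$$
2. *For $\mathrm{OPT}=\min\{d^Tx: Ax\le c,\ \|x\|_\infty\le W\}$, a vector $x$ with*
$$\|x\|_\infty\le W,\qquad Ax\le c+\epsilon\mathbf 1,\qquad d^Tx\le \mathrm{OPT}+\epsilon.$$

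Part 1 contains minimum-cost generalized flow in directed graphs, with gains both above and below $1$.

**Proof.** For part 2, find an $\epsilon$-minimizer of $d^Tx+R\sum_i(a_i^Tx-c_i)_+$ with $R=(2nW^2+1)/\epsilon$. Its value is at most $\mathrm{OPT}+\epsilon$. Since $|d^Tx|\le nW^2$ on the box, its total violation is at most $\epsilon$.

For part 1, let $\rho=\epsilon^2/(100nmW^2)$ and define
$$\psi_i(z)=\max_{0\le y\le u_i}\Big((z-c_i)y-\frac\rho2y^2\Big),\qquad F(x)=\sum_i\psi_i(a_i^Tx)-d^Tx+\frac\rho2\|x\|_2^2 .$$
Let $x^\circ$ minimize $F$ over $\mathbb R^n$, and put $f^\circ_i=\psi_i'(a_i^Tx^\circ)\in[0,u_i]$. Then $\rho x^\circ=d-A^Tf^\circ$, so $\|x^\circ\|_\infty\le(mW^2+W)/\rho$. The same equation shows that $f^\circ$ satisfies the optimality conditions for
$$\min_{0\le f\le u}\ c^Tf+\frac\rho2\|f\|_2^2+\frac1{2\rho}\|A^Tf-d\|_2^2 .$$
Comparing with an optimal flow gives $c^Tf^\circ\le\mathrm{OPT}+\epsilon/2$ and $\|A^Tf^\circ-d\|_2^2\le6\rho mW^2$. Hence $\|A^Tf^\circ-d\|_1\le\epsilon/2$.

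The function $F$ is two-sparse and $\rho$-strongly convex, and each $\psi_i'$ is $(1/\rho)$-Lipschitz. Apply Theorem 4.1 with magnitude and inverse error $(mW/\epsilon)^{O(1)}$ to obtain $x$. Then $f_i=\psi_i'(a_i^Tx)$ is close enough to $f^\circ_i$ to meet the claim. ∎

Theorem 4.1 also applies directly to $\|Ax-c\|_p^p$ on $[-W,W]^n$, for each fixed $p\ge1$.

## 5 Solving with a relative tolerance

Fix a number $Z$ larger than a suitable absolute constant. In Sections 5 to 7 we call a routine *efficient* if it meets the bounds of Theorem 4.1 with $\Lambda=\log Z$.

Consider a loopless directed graph $(V,E)$ with $n$ vertices and $m$ arcs, and a cost vector $b\in\mathbb R^V$. An arc $e=(u,w)$ has the *slack*
$$s_e(t)=\alpha_e+g_et_u-t_w .$$
In any expression that involves $e$, the letters $u$ and $w$ denote its tail and head. Let
$$P=\{t\in[0,1]^V: s_e(t)\ge0\text{ for all }e\},\qquad \sigma_e=s_e(\mathbf 0)+s_e(\mathbf 1).$$

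**Definition 5.1 (unit program).** The problem of minimizing $b^Tt$ over $P$ is a *unit program* if

1. $\mathbf 0\in P$ and $\mathbf 1\in P$;
2. $1/2\le g_e\le2$ and $\sigma_e\ge\exp(-\ln^4Z)$ for all $e$;
3. $m$, $n$ and $\|b\|_1$ are at most $Z$.

Both $s_e(\mathbf 0)=\alpha_e$ and $s_e(\mathbf 1)=\alpha_e+g_e-1$ are nonnegative. Therefore, for $y\in[0,1]$,
$$0\le\alpha_e\le\sigma_e,\qquad |g_e-1|\le\sigma_e,\qquad y(1-y)\sigma_e\le s_e(y\mathbf 1)\le\sigma_e. \tag{1}$$
We also have the identity
$$g_e(t_w-t_u)=s_e(t_w\mathbf 1)-s_e(t). \tag{2}$$

We use the following parameters:
$$J=\lceil9\log_2Z\rceil,\quad H=12J\ln Z,\quad \tau=\frac1{32J},\quad \kappa=\frac{\tau}{30H},\quad \nu=\frac{\kappa\tau^2}8,\quad \beta=\frac{3H}\nu,\quad \mu=Z^{-10}.$$
Apart from $\mu$, each of them lies between $\log^{-O(1)}Z$ and $\log^{O(1)}Z$.

Call $t\in[0,1]^V$ *nearly feasible* if $s_e(t)\ge-\nu\sigma_et_w$ for all $e$. We enforce this with the penalty
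$$\Psi(t)=\sum_e\mu\,t_w^2\,e^{r_e(t)},\qquad r_e(t)=-\frac{\beta\,s_e(t)}{\sigma_e\,t_w},$$
where a term with $t_w=0$ is zero.

**Lemma 5.2.** *The function $\Psi$ is continuous, convex and submodular on $[0,1]^V$. It is at most $Z^{-9}$ on $P$. If $t\ge e^{-H}\mathbf 1$ and $\Psi(t)\le10Z$, then $r_e(t)\le3H$ for all $e$, and $t$ is nearly feasible.*

**Proof.** Continuity at $t_w=0$ follows from $r_e\le\beta/\sigma_e$. So it suffices to check convexity and submodularity where $t_w>0$.

Put $\Delta=t_w-t_u$ and $y=t_w$. The term of arc $e$ equals
$$\phi_e(\Delta,y)=\mu\,y\exp\Big(\frac{R_e(\Delta,y)+y\ln y}{y}\Big),\qquad R_e=\frac\beta{\sigma_e}\big(g_e\Delta-\alpha_e-(g_e-1)y\big). \tag{3}$$
The function $(a,y)\mapsto ye^{a/y}$ is convex and is increasing in $a$. The function $R_e+y\ln y$ is convex. So $\phi_e$ is convex on $\mathbb R\times(0,\infty)$.

The derivative of the term with respect to $t_u$ is $-(\mu\beta g_e/\sigma_e)\,t_we^{r_e}$. This is nonincreasing in $t_w$, because
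$$r_e=\frac{\beta}{\sigma_e}\Big(1-\frac{\alpha_e+g_et_u}{t_w}\Big)$$
is nondecreasing in $t_w$. Submodularity follows.

On $P$ we have $r_e\le0$, so $\Psi\le\mu m\le Z^{-9}$. For the last claim, $r_e\le\ln(10Z/\mu)+2H\le3H=\beta\nu$, which is near feasibility. ∎

In the rest of this section, $c$ is a vector with $\|c\|_1\le3Z$, and
$$\Phi(t)=c^Tt+\Psi(t).$$
Note that $\Phi\ge-3Z$ on $[0,1]^V$, and that $\Phi(t)\le7Z$ implies $\Psi(t)\le10Z$.

We first minimize $\Phi$ over a box whose corners differ by a constant factor. At a current point $t$, define the *model*
$$M_t(t')=c^Tt'+\frac12\sum_e\Big[\phi_e(2\Delta'_e-\Delta_e,\ t_w)+\phi_e(\Delta_e,\ 2t'_w-t_w)\Big],$$
where $\Delta_e=t_w-t_u$ and $\Delta'_e=t'_w-t'_u$. Each term depends on one variable of $t'$ or on a difference of two. So the model can be minimized with ordinary flows.

> **Descend**
> *Input:* cost $c$, vector $q$. *Output:* a point of $[\frac34q,q]$.
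> 1. $t:=q$ and $\theta:=c_0/\beta^2$, for a small absolute constant $c_0$.
> 2. Repeat $O(\theta^{-1}\log Z)$ times:
>    - find a $(\theta Z^{-9}/8)$-minimizer $t'$ of $M_t$ on $[\frac34q,q]$;
>    - if $\Phi(t')<\Phi(t)$, set $t:=t'$.
> 3. Return $t$.

**Lemma 5.3.** *Suppose $\frac43e^{-H}\mathbf 1\le q\le\mathbf 1$ and $\Phi(q)\le7Z$. Then* Descend *is efficient. It returns a $Z^{-9}$-minimizer $t$ of $\Phi$ on $[\frac34q,q]$ with $\Phi(t)\le\Phi(q)$.*

**Proof.** Let $t^\circ$ minimize $\Phi$ on the box. Let $t$ be the current point, and put $\gamma=\Phi(t)-\Phi(t^\circ)$. For each arc write $y=t_w$ and $d=t^\circ_w-t_w$, so that $|d|\le y/3$. We write $\phi_e$ and $\phi_e^\circ$ for the values of (3) at $t$ and at $t^\circ$.

*A lower bound on $\gamma$.* In (3), replace $y\ln y$ by its tangent at $t_w^\circ$. This yields a convex function $\tilde\Phi$ with the same value and gradient as $\Phi$ at $t^\circ$. Hence $\tilde\Phi(t)\ge\Phi(t^\circ)$. At $t$, the replacement multiplies $\phi_e$ by $(1+x)e^{-x}$, where $x=d/y$. For $|x|\le1$ we have
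$$1-(1+x)e^{-x}=x^2\int_0^1ze^{-zx}\,dz\ge x^2/4 .$$
Therefore
$$\gamma\ \ge\ \Phi(t)-\tilde\Phi(t)\ \ge\ \frac14\sum_e\phi_e\,\frac{d^2}{y^2}. \tag{4}$$

*Curvature in the second argument.* Fix $\Delta=\Delta_e$, and let $\rho(z)=\beta(g_e\Delta-\alpha_e)/(\sigma_ez)$. Then $\phi_e(\Delta,z)=\mu z^2e^{r(z)}$, where $r(z)-\rho(z)$ is a constant. By (1), this constant is at most $\beta$ in absolute value. Differentiating gives
$$\partial_z\phi_e=\mu ze^{r}(2-\rho),\qquad \partial_z^2\phi_e=\mu e^{r}(2-2\rho+\rho^2). \tag{5}$$
By Lemma 5.2, $\rho(y)\le3H+\beta\le2\beta$. Let $|z-y|\le\theta y$. There are two cases.

- If $\rho(y)\ge-4\beta$, then $|\rho(z)-\rho(y)|\le1$. So $\partial_z^2\phi_e=O(\beta^2)\phi_e/y^2$.
- Otherwise $\rho(z)\le-2\beta$, and so $r(z)\le\rho(z)/2$. Then $\partial_z^2\phi_e=O(\mu)$.

*Progress of one step.* By convexity, $M_t\ge\Phi$ on the box. We evaluate the model at $t''=t+\theta(t^\circ-t)$. The argument of its first term is a convex combination:
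$$(2\Delta_e''-\Delta_e,\ y)=2\theta\,(\Delta_e^\circ,\ t_w^\circ)+(1-2\theta)\Big(\Delta_e,\ y-\frac{2\theta d}{1-2\theta}\Big).$$
So arc $e$ contributes at most
$$\theta\phi_e^\circ+\Big(\frac12-\theta\Big)\phi_e\Big(\Delta_e,\ y-\frac{2\theta d}{1-2\theta}\Big)+\frac12\phi_e(\Delta_e,\ y+2\theta d).$$
Expand the last two terms around $y$. The first-order terms cancel. By the curvature bound, the contribution is at most
$$\theta\phi_e^\circ+(1-\theta)\phi_e+O(\theta^2)\big(\beta^2\phi_ed^2/y^2+\mu\big).$$
Summing and using (4), we obtain
$$M_t(t'')-\Phi(t^\circ)\le\big(1-\theta+O(\theta^2\beta^2)\big)\gamma+O(\theta^2)Z^{-9}.$$
For small $c_0$, one iteration thus replaces $\gamma$ by at most $(1-\theta/2)\gamma+\theta Z^{-9}/4$. Initially $\gamma\le10Z$, so the stated number of iterations gives $\gamma\le Z^{-9}$.

*Cost of one step.* The first model term of an arc is an exponential in $\Delta_e'$. Continue it along its tangent from the point where it reaches $11Z$. Any $1$-minimizer of the modified model has value at most $7Z+1$, so all its arc terms are below $11Z$. The modified model is nowhere larger than $M_t$, and it agrees with $M_t$ at such a point. We may therefore minimize it in place of $M_t$.

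The modified term has Lipschitz constant $O(Z\beta e^H/\sigma_e)$. In the second term the argument $z=2t_w'-t_w$ lies in $[y/2,2]$, so $\rho(z)\le4\beta$. By (5), its Lipschitz constant is $e^{O(\beta)}$. So we have a network function of size $O(m+n)$ and magnitude $\exp(\log^{O(1)}Z)$, and Lemma 2.3 applies. ∎

Submodularity now lets us remove the lower side of the box.

> **Relax**
> *Input:* cost $c$, ceiling $q$. *Output:* a point of $[\mathbf 0,q]$.
> 1. $q^0:=q$ and $L:=\lceil10\log_{4/3}Z\rceil$.
> 2. For $i=0,\dots,L-1$, set $q^{i+1}:=\mathrm{Descend}(c,q^i)$.
> 3. Return $q^L$.

**Theorem 5.4.** *Suppose $\|c\|_1\le3Z$, $\ Z^{11}e^{-H}\mathbf 1\le q\le\mathbf 1$, and $\Psi(q)\le4Z$. Then* Relax *is efficient, and its output $t$ satisfies:*

1. *$Z^{-11}q\le t\le q$;*
2. *$\Phi(t)\le\Phi(z)+Z^{-8}$ whenever $\mathbf 0\le z\le q$;*
3. *$\Psi(t)\le4Z$, and $t$ is nearly feasible;*
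4. *$c^T(t-z)_+\le2Z^{-8}$ for every $z\in P$.*

**Proof.** We have $q^i\ge(3/4)^iq$ and $\Phi(q^i)\le\Phi(q)\le7Z$. This proves part 1 and shows that Lemma 5.3 applies to every call.

Let $z^i$ minimize $\Phi$ on $[\mathbf 0,q^i]$, with value $v_i$. The point $\frac34q^i+\frac14z^i$ lies in $[\frac34q^i,q^i]$. By convexity,
$$\Phi(q^{i+1})-v_i\le\tfrac34\big(\Phi(q^i)-v_i\big)+Z^{-9}.$$
The point $q^{i+1}\vee z^i$ lies in the same box. By submodularity,
$$v_i\le v_{i+1}\le\Phi(q^{i+1}\wedge z^i)\le v_i+\Phi(q^{i+1})-\Phi(q^{i+1}\vee z^i)\le v_i+Z^{-9}.$$
Together these give
$$\Phi(q^L)-v_0\le10Z(3/4)^L+(L+4)Z^{-9}\le Z^{-8},$$
which is part 2.

Taking $z=\mathbf 0$ in part 2 gives $\Psi(t)\le4Z$. Lemma 5.2 then gives part 3.

For part 4, apply part 2 to the point $t\wedge z$ and use submodularity:
$$c^T(t-z)_+\le\Psi(t\wedge z)-\Psi(t)+Z^{-8}\le\Psi(z)+Z^{-8}\le2Z^{-8}.\qquad∎$$

**Note.** Part 4 involves only the coordinates where $t$ exceeds $z$. It remains informative when those coordinates carry a tiny share of the objective. This is why we minimize $\Phi$ to high accuracy, although $\Psi$ represents the constraints only roughly.

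## 6 Shrinking the box

Fix a unit program and an optimal solution $t^*$. Define the *deficit* of a point and the *gap* of the program by
$$\operatorname{def}(t)=b^T(t-t^*),\qquad \Gamma=\operatorname{def}(\mathbf 0)+\operatorname{def}(\mathbf 1).$$
Note that $\Gamma\le2Z$. The next routine computes a replacement for the corner $\mathbf 0$.

> **Shrink**
> *Input:* a unit program. *Output:* a point $\hat p\in P$.
> 1. $p^0:=(1-\tau)\mathbf 1$.
> 2. For $j=0,\dots,J-1$:
>    - $k:=\mathbf 1+\kappa\ln(1/p^j)$;
>    - $c:=kb+Z^{-3}\mathbf 1$;
>    - $p^{j+1}:=\mathrm{Relax}\big(c,\ (1-\tau)p^j\big)$.
> 3. Return $\hat p:=(1-\tau)p^J+\kappa\,p^J\ln(1/p^J)$.

**Theorem 6.1.** Shrink *is efficient, and its output satisfies:*

1. *$\mathbf 0\le\hat p\le(1-\tau)\mathbf 1$, and $s_e(\hat p)\ge e^{-2H}\sigma_e$ for all $e$;*
2. *$\operatorname{def}(\hat p)\le\Gamma/4+1/Z$;*
3. *some $t\in P$ with $t\ge\hat p$ has $\operatorname{def}(t)\le1/Z$.*

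We first check by induction that Theorem 5.4 applies to each call. We have $p^j\ge(1-\tau)^{j+1}Z^{-11j}\mathbf 1$. So every ceiling is at least $Z^{11}e^{-H}\mathbf 1$, and every $p^j$ is at least $e^{-H}\mathbf 1$. It follows that $\mathbf 1\le k\le2\cdot\mathbf 1$ and $\|c\|_1\le3Z$. Since $\Psi$ is convex and $\Psi(\mathbf 0)=0$, we also have $\Psi((1-\tau)p^j)\le\Psi(p^j)\le4Z$. In particular, Shrink is efficient and every $p^j$ is nearly feasible.

The analysis uses an optimal dual solution. For a vector $\varphi$, let $D_e\varphi=g_e\varphi_u-\varphi_w$. By linear programming duality there are $f\in\mathbb R^E_{\ge0}$ and $\lambda^0,\lambda^1\in\mathbb R^V_{\ge0}$ such that
$$b^T\varphi=\sum_ef_eD_e\varphi+(\lambda^0-\lambda^1)^T\varphi\qquad\text{for all }\varphi. \tag{6}$$
Moreover $f_e>0$ implies $s_e(t^*)=0$, and $\lambda^i_v>0$ implies $t_v^*=i$. Hence
$$\operatorname{def}(t)=\sum_ef_es_e(t)+(\lambda^0)^Tt+(\lambda^1)^T(\mathbf 1-t),\qquad \Gamma=\sum_ef_e\sigma_e+\|\lambda^0\|_1+\|\lambda^1\|_1. \tag{7}$$
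We will also use the product rule
$$D_e(k\varphi)=k_uD_e\varphi+(k_u-k_w)\varphi_w. \tag{8}$$

The first lemma is the main step. It shows that the sequence ends essentially below $t^*$.

**Lemma 6.2.** $\|(p^J-t^*)_+\|_1\le8Z^{-5}$.

**Proof.** Let $\zeta^j=(p^j-t^*)_+$, and define the potential
$$Q_j=\sum_ef_e\Big((D_e\zeta^j)_++\frac{\kappa\tau}2\,\sigma_e\zeta^j_w\Big).$$
We claim that
$$Q_{j+1}+Z^{-3}\|\zeta^{j+1}\|_1\le\tfrac12Q_j+2Z^{-8}. \tag{9}$$

Write $p,\zeta$ for $p^j,\zeta^j$, and $p',\zeta'$ for $p^{j+1},\zeta^{j+1}$. Apply part 4 of Theorem 5.4 with $z=t^*$, and expand $b^T(k\zeta')$ by (6). The $\lambda^0$ term is nonnegative. The $\lambda^1$ term vanishes, because $\zeta'_v=0$ when $t_v^*=1$. Using (8), we get
$$\sum_ef_e\Big(k_uD_e\zeta'+(k_u-k_w)\zeta'_w\Big)+Z^{-3}\|\zeta'\|_1\le2Z^{-8}. \tag{10}$$

We show that every arc with $f_e>0$ satisfies
$$k_uD_e\zeta'+(k_u-k_w)\zeta'_w\ \ge\ (D_e\zeta')_++\frac{\kappa\tau}2\sigma_e\zeta'_w-2\kappa(D_e\zeta)_+-\frac{2\nu}\tau\sigma_e\zeta_w. \tag{11}$$
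If $\zeta_w'=0$, then $D_e\zeta'\ge0$, and (11) follows from $k_u\ge1$.

Suppose then that $\zeta_w'>0$. In this case $t_w^*<p_w'\le(1-\tau)p_w$, so
$$\zeta_w\ge\tau p_w\ge\tau p'_w.$$
Since $s_e(t^*)=0$, we have $D_e\zeta=s_e(p\vee t^*)$. The maximum at $w$ is attained by $p$, so $D_e\zeta\ge s_e(p)$. In the same way, and by near feasibility,
$$D_e\zeta'\ge s_e(p')\ge-\nu\sigma_ep_w'\ge-\frac\nu\tau\sigma_e\zeta_w.$$
As $1\le k_u\le2$, this gives
$$k_uD_e\zeta'\ge(D_e\zeta')_+-\frac{2\nu}\tau\sigma_e\zeta_w.$$

For the second term on the left of (11), identity (2) gives
$$k_u-k_w=\kappa\ln\frac{p_w}{p_u}\ \ge\ \kappa\,\frac{p_w-p_u}{p_w}\ =\ \kappa\,\frac{s_e(p_w\mathbf 1)-s_e(p)}{g_ep_w}.$$
Since $p_w\le1-\tau$, (1) gives $s_e(p_w\mathbf 1)\ge\tau p_w\sigma_e$. We also know that $s_e(p)\le(D_e\zeta)_+$, that $\zeta'_w\le p_w$, and that $1/2\le g_e\le2$. Therefore
$$(k_u-k_w)\zeta_w'\ge\frac{\kappa\tau}2\sigma_e\zeta_w'-2\kappa(D_e\zeta)_+ .$$
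This proves (11).

Substitute (11) into (10). Because $2\kappa\le1/2$ and $2\nu/\tau=\kappa\tau/4$, we obtain (9).

It remains to bound $Q_0$. If $f_e>0$, then
$$D_e\zeta^0=s_e(p^0\vee t^*)\le\max\{s_e(p^0),s_e(t^*)\}\le\sigma_e.$$
So $Q_0\le2\Gamma\le4Z$. Iterating (9) gives $Z^{-3}\|\zeta^J\|_1\le4Z\cdot2^{-J}+4Z^{-8}\le8Z^{-8}$. ∎

Next we show that the reweighting costs little. The bound has to be in terms of $\Gamma$, which may be far smaller than $\|b\|_1$.

**Lemma 6.3.** *Let $t\le p$ be nearly feasible points with $p\ge e^{-H}\mathbf 1$, and let $h=\ln(1/p)$. Then*
$$|b^T(ht)|\le H\big(\operatorname{def}(t)+2\Gamma\big)+4H\big(\operatorname{def}(p)+2\Gamma\big).$$

**Proof.** We first claim that
$$p_w\,|\ln(p_w/p_u)|\le(1+H)\,|p_w-p_u|.$$
If $p_u\ge p_w$, this follows from $\ln x\le x-1$. Otherwise let $x=p_u/p_w\in[e^{-H},1)$. Then
$$\ln(1/x)=(1-x)\ln(1/x)+x\ln(1/x)\le(1+H)(1-x),$$
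which proves the claim.

By (1) and (2), we have $|p_w-p_u|\le2(\sigma_e+|s_e(p)|)$. Also $|D_et|=|s_e(t)-\alpha_e|\le\sigma_e+|s_e(t)|$. So (8) and $t_w\le p_w$ give
$$|D_e(ht)|\le H\big(\sigma_e+|s_e(t)|\big)+4H\big(\sigma_e+|s_e(p)|\big).$$
By (7), every nearly feasible point $z$ satisfies
$$\sum_ef_e|s_e(z)|\le\operatorname{def}(z)+2\nu\Gamma\le\operatorname{def}(z)+\Gamma.$$
Now expand $b^T(ht)$ by (6). The vertex terms contribute at most $H(\|\lambda^0\|_1+\|\lambda^1\|_1)$ in absolute value. Summing and using the formula for $\Gamma$ in (7) gives the lemma. ∎

Let $\bar\Gamma=\Gamma+1/Z$ and $\mathcal E(t)=\operatorname{def}(t)+\Psi(t)$.

**Lemma 6.4.** *For $1\le j\le J$ we have $\mathcal E(p^j)\le(4j+2)\tau\bar\Gamma$.*

**Proof.** We use induction, and consider the call that produces $p'=p^{j+1}$. Let $z=(1-\tau)^2t^*$ if $j=0$, and $z=(1-\tau)p^j$ otherwise. In both cases $z$ is nearly feasible and lies below the ceiling. We have
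$$\mathcal E(z)\le(4j+3)\tau\bar\Gamma.$$
For $j=0$ this holds because $z\in P$, so that $\mathcal E(z)\le2\tau\Gamma+Z^{-9}$. For $j\ge1$ it follows from the induction hypothesis, the convexity of $\mathcal E$, and $\mathcal E(\mathbf 0)\le\Gamma$. In particular, $\operatorname{def}(z)$ and $\operatorname{def}(p^j)$ are both at most $\bar\Gamma$.

Let $h=\ln(1/p^j)$. Part 2 of Theorem 5.4 and Lemma 6.3 give
$$\begin{aligned}\mathcal E(p')&\le \mathcal E(z)+\kappa|b^T(hz)|+\kappa|b^T(hp')|+2Z^{-2}\\&\le \mathcal E(z)+\kappa H\big(\mathcal E(p')+29\bar\Gamma\big)+\tau\bar\Gamma .\end{aligned}$$
Since $\kappa H=\tau/30$, this first shows that $\mathcal E(p')\le2\bar\Gamma$. Substituting that bound on the right gives $\mathcal E(p')\le \mathcal E(z)+3\tau\bar\Gamma\le(4j+6)\tau\bar\Gamma$. ∎

**Proof** (of Theorem 6.1). Write $p=p^J$. Then $\hat p=G(p)$ coordinatewise, where
$$G(y)=(1-\tau)y+\kappa y\ln(1/y).$$
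On $[e^{-H},1]$ the function $G$ is concave, and it satisfies
$$0\le G(y)\le y,\qquad 0<G'(y)\le1-\tau/2,\qquad G(y)-yG'(y)=\kappa y.$$
In particular, $\mathbf 0\le\hat p\le p\le(1-\tau)\mathbf 1$.

*Part 1.* By concavity, $G(p_w)\le G(p_u)+G'(p_u)(p_w-p_u)$. Substitute $p_w-p_u=\alpha_e+(g_e-1)p_u-s_e(p)$, and then $g_e-1=\sigma_e-2\alpha_e$. This gives
$$\begin{aligned}s_e(\hat p)&\ge G'(p_u)s_e(p)+\big(1-G'(p_u)\big)\alpha_e+\kappa p_u(g_e-1)\\&\ge G'(p_u)s_e(p)+\frac\tau4\alpha_e+\kappa p_u\sigma_e.\end{aligned}$$
Suppose $s_e(p)<0$. Then $\alpha_e<1$, so $\sigma_e\le3$. Near feasibility gives $p_w\le\alpha_e+2p_u+3\nu p_w$, and hence $p_w\le2\alpha_e+4p_u$. Thus
$$-s_e(p)\le\nu\sigma_ep_w\le6\nu\alpha_e+4\nu p_u\sigma_e.$$
So for either sign of $s_e(p)$ we have $s_e(\hat p)\ge\frac\kappa2p_u\sigma_e\ge e^{-2H}\sigma_e$.

*Part 2.* By Lemma 6.4, and by Lemma 6.3 with $t=p$,
$$\operatorname{def}(\hat p)=(1-\tau)\operatorname{def}(p)+\tau\operatorname{def}(\mathbf 0)+\kappa\,b^T\big(p\ln(1/p)\big)\le(4J+4)\tau\bar\Gamma\le\bar\Gamma/4.$$

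*Part 3.* Let $t=t^*+(8Z^{-5}/\tau)(\mathbf 1-t^*)$. This point lies in $P$, and its deficit is at most $8Z^{-5}\Gamma/\tau\le1/Z$. If $\hat p_v>t_v^*$, then $1-t_v^*\ge\tau$. By Lemma 6.2, it follows that $t_v\ge t_v^*+8Z^{-5}\ge p_v\ge\hat p_v$. Hence $t\ge\hat p$. ∎

## 7 Solving using shrinking boxes

We now apply Shrink repeatedly.

**Definition 7.1 (bracketed program).** A *bracketed program* asks to minimize $b^Tx$ subject to $x^0\le x\le x^1$ and
$$s_e(x)=\alpha_e+g_ex_u-x_w\ge0\qquad\text{for all arcs }e=(u,w),\ u\ne w.$$
Here $g_e>0$, and both corners $x^0$ and $x^1$ are required to be feasible. The program has *magnitude* $K$ if

1. $m$, $n$, and the absolute values of all entries of $b,\alpha,x^0,x^1$ are at most $K$;
2. every gain lies in $[1/K,K]$;
3. every width $x_v^1-x_v^0$ and every sum $s_e(x^0)+s_e(x^1)$ is at least $1/K$.

A bracketed program is brought to the form of Definition 5.1 in two steps.

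*Relabeling.* Substitute $x=x^0+(x^1-x^0)t$, and divide each constraint by the width at its head. The corners become $\mathbf 0$ and $\mathbf 1$.

*Subdivision.* Consider a relabeled constraint $t_w\le\pi(t_u)$, where $\pi(y)=gy+\alpha$. Let
$$l=\max\{1,\lceil|\log_2g|\rceil\},\qquad g'=g^{1/l},\qquad S=\sum_{i=0}^{l-1}(g')^i,\qquad \pi'(y)=g'y+\alpha/S.$$
Replace the arc by a path $e_1,\dots,e_l$ whose arcs all carry the map $\pi'$. Give the new vertices cost zero. The new gains lie in $[1/2,2]$. Since $\pi'(y)-y=(\pi(y)-y)/S$, the points $\mathbf 0$ and $\mathbf 1$ remain feasible, and $\sigma_{e_i}=\sigma_e/S$. The slacks telescope:
$$s_e=\sum_{i=1}^l(g')^{l-i}s_{e_i}. \tag{12}$$
So every feasible point of the new program restricts to a feasible point of the old one. Conversely, a feasible point of the old program extends along the path by $t_i=\min\{1,\pi'(t_{i-1})\}$. Subdivision therefore preserves the optimal value and the gap. By (12), all conclusions of Theorem 6.1 pass back to the program before subdivision.

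> **SolveBracketed**
> *Input:* a bracketed program of magnitude $K$. *Output:* a feasible point.
> 1. $Z:=K^4$ and $N:=\lceil2\log_{4/3}Z\rceil$.
> 2. Repeat $N$ times:
>    - if $b^Tx^0<b^Tx^1$, negate all variables, which reverses the arcs and exchanges the corners;
>    - relabel and subdivide, and let $\hat p$ be the output of Shrink on the original vertices;
>    - $x^0:=x^0+(x^1-x^0)\hat p$;
>    - undo the negation, if there was one.
> 3. Return $x^0$.

**Lemma 7.2.** *Let $K$ be larger than a suitable absolute constant. Then* SolveBracketed *is efficient, and it returns a feasible $(1/K)$-minimizer.*

**Proof.** By part 1 of Theorem 6.1, the corners stay feasible. In one round each width is multiplied by at least $\tau$, and each sum $s_e(x^0)+s_e(x^1)$ is multiplied by at least $e^{-2H}$.

So in every round the relabeled gains satisfy $|\ln g_e|=O(\log^2Z)$. Subdivision thus produces $O(m\log^2Z)$ arcs and at most $Z$ arcs and vertices. Each new arc has $\sigma_e\ge\exp(-O(\log^3Z))$. Widths never grow, so the relabeled cost has $\ell_1$ norm at most $2K^3\le Z$. Hence every call to Shrink receives a unit program.

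Let $v_i$ be the optimal value over the box after $i$ rounds, and let $\Gamma_i$ be the gap of that box. By part 3 of Theorem 6.1,
$$v_i\le v_{i+1}\le v_i+1/Z.$$
The corner that we keep has deficit at most $\Gamma_i/2$. The new corner has deficit at most $\Gamma_i/4+1/Z$. Therefore
$$\Gamma_{i+1}\le\tfrac34\Gamma_i+1/Z.$$
Since $\Gamma_0\le2Z$, we get $\Gamma_N\le6/Z$. The output has value at most $v_0+(N+6)/Z\le v_0+1/K$. ∎

**Proof** (of Theorem 4.1). By Lemma 2.2, it suffices to treat hinge functions on $[-W,W]^n$. Write such a function as
$$F(x)=c^Tx+\sum_i\lambda_i\,(a_ix_u+a_i'x_w-z_i)_+,$$
where $a_i,a_i'$ are now scalars and $u,w$ depend on $i$. By a perturbation that changes $F$ by at most $\epsilon/100$ on the box, we may assume that $|a_i|,|a_i'|\ge(\epsilon/mW)^{O(1)}$.

*Signs.* Introduce variables $x_v^+,x_v^-\in[-W,W]$, which stand for $x_v$ and $-x_v$. For a form $ax_u+a'x_w$, consider the two forms
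$$|a|\,x_u^{\operatorname{sgn}a}-|a'|\,x_w^{-\operatorname{sgn}a'}\qquad\text{and}\qquad |a'|\,x_w^{\operatorname{sgn}a'}-|a|\,x_u^{-\operatorname{sgn}a}.$$
Their average is the original form evaluated at $x=(x^+-x^-)/2$. Replace each hinge by the average of the hinges on these two forms, and replace $c^Tx$ by $c^T(x^+-x^-)/2$.

By convexity, the new function is at least $F((x^+-x^-)/2)$. Equality holds when $x^-=-x^+$. So it suffices to minimize the new function. After renaming its variables, every hinge has the form $\lambda(ax_w-a'x_u-z)_+$ with $a,a'>0$.

*Hinges.* For each hinge introduce a variable $y$ with the constraints
$$x_w\le(y+z)/a,\qquad x_u\le y/a',$$
and replace the hinge by $\lambda(y-a'x_u)$. For fixed $x$, an optimal choice is
$$y(x)=\max\{ax_w-z,\ a'x_u\},$$
and it restores the value of the hinge.

The function $y(x)$ is nondecreasing in $x$. Take the lower corner to be $x=-W\mathbf 1$ with $y=y(x)$. Take the upper corner to be $x=W\mathbf 1$ with $y=y(x)+1$. Both corners are feasible, and they enclose $(x,y(x))$ for every $x$ in the box.

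We have obtained a bracketed program of magnitude $(mW/\epsilon)^{O(1)}$, with $m\Lambda^{O(1)}$ arcs and vertices. Lemma 7.2, with $K$ a large enough power of $mW/\epsilon$, completes the proof. ∎

## 8 Comments / Extensions

The exponent of the logarithm is large, and we have not tried to reduce it. Most of it comes from the tolerance $\nu$ required by Lemma 6.2, since Descend takes about $\beta^2$ iterations.

Our solutions are accurate but not exact. An exact optimum can involve products of $n$ gains, so rounding to it may require $\log(1/\epsilon)$ of order $n$. Our bounds say nothing useful in that regime. We have also counted exact arithmetic operations outside the flow calls, and we have not carried out a rounding error analysis for them.

The flow routine is used only as a black box. Conversely, ordinary minimum-cost flow is a special case of Corollary 4.3. So for polynomially bounded data and inverse-polynomial error, allowing gains costs at most a polylogarithmic number of calls, on instances that are larger by a polylogarithmic factor in size and bit length.

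## References

[AHO03] R. K. Ahuja, D. S. Hochbaum, J. B. Orlin. Solving the convex cost integer dual network flow problem. *Management Science*, 2003.

[AJSS19] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. *SODA*, 2019.

[AKPS19] D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

[BCK+23] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

[CMTV17] M. B. Cohen, A. Mądry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *FOCS*, 2017.

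[DeG57] E. De Giorgi. Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino*, 1957.

[DKN+24] D. Dadush, Z. K. Koh, B. Natura, N. Olver, L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. *STOC*, 2024.

[DS08] S. I. Daitch, D. A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. *STOC*, 2008.

[GPT91] A. V. Goldberg, S. A. Plotkin, É. Tardos. Combinatorial algorithms for the generalized circulation problem. *Mathematics of Operations Research*, 1991.

[Gre96] K. Gremban. *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University, 1996.

[HMNT93] D. S. Hochbaum, N. Megiddo, J. Naor, A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 1993.

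[HS90] D. S. Hochbaum, J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 1990.

[JKLS25] S. Jiang, M. Kapralov, L. Li, A. Sidford. Generalized flow in nearly-linear time on moderately dense graphs. *FOCS*, 2025.

[JS21] A. Jambulapati, A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. *SODA*, 2021.

[KMP10] I. Koutis, G. L. Miller, R. Peng. Approaching optimality for solving SDD linear systems. *FOCS*, 2010. arXiv:1003.2958.

[LS14] Y. T. Lee, A. Sidford. Path finding methods for linear programming. *FOCS*, 2014.

[MCF26] Maximum flow and minimum-cost flow in near-linear time. Preprint, arXiv:2612.21496, 2026.

[ST04] D. A. Spielman, S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. *STOC*, 2004.

[Top78] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.

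[TW98] É. Tardos, K. D. Wayne. Simple generalized maximum flow algorithms. *IPCO*, 1998.

[Way02] K. D. Wayne. A polynomial combinatorial algorithm for generalized minimum cost flow. *Mathematics of Operations Research*, 2002.

## Appendix: The complete solver

The two reductions below use standard techniques. We prove them in the form needed above.

**Proof of Lemma 2.2.** Let $x\in X$ be the current point, and let $\rho=\delta/(8mK)$. For each $i$ put $z_i=a_i^Tx$. Choose as nodes the point $z_i$, the two endpoints of the interval $a_i^TX$, and all points $z_i\pm2^j\rho$ with $j\ge0$ that lie in this interval. There are $O(\ell)$ nodes.

Let $\tilde\psi_i$ interpolate $\psi_i$ linearly between consecutive nodes. It is convex, $K$-Lipschitz, and at least $\psi_i$. Up to a constant, it is a linear function plus $O(\ell)$ hinges with weights at most $2K$. Let $\tilde F$ be the sum of the interpolants.

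Let $x^\circ$ minimize $F$, and put $d=a_i^T(x^\circ-x)$. If $|d|\ge\rho$, there is a node between $z_i+d/2$ and $z_i+d$. Since $z_i$ is also a node, convexity gives
$$\tilde\psi_i(z_i+d/2)\le\tfrac12\psi_i(z_i)+\tfrac12\psi_i(z_i+d).$$
If $|d|<\rho$, the Lipschitz bound gives the same inequality with an additional $K\rho$ on the right. So a $(\delta/8)$-minimizer $x'$ of $\tilde F$ satisfies
$$F(x')\le\tilde F(x')\le\tilde F\Big(\frac{x+x^\circ}2\Big)+\frac\delta8\le\frac{F(x)+F(x^\circ)}2+\frac\delta4 .$$
The initial error is at most $4mK^3$. After $O(\ell)$ rounds it is at most $\delta$. ∎

**Proof of Lemma 2.3.** By Lemma 2.2, it suffices to treat a network function that is also a hinge function. Round its data and the corners of its box to multiples of $2^{-C\ell}$, for a large constant $C$.

Add a root vertex whose variable is fixed at zero. Replace each side of the rounded box by a hinge whose weight exceeds the sum of all slopes of the original terms. Clipping a point to the box then never increases the objective. The problem becomes
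$$\min_x\ c^Tx+\sum_j\lambda_j(x_w-x_u-z_j)_+\ =\ \min_x\ \max_{0\le f\le\lambda}\ c^Tx+\sum_jf_j(x_w-x_u-z_j).$$
Exchanging the minimum and the maximum gives a minimum-cost flow problem. It has one arc per hinge, with capacity $\lambda_j$ and cost $z_j$, and its demands are determined by $c$. Its optimal prices, normalized to vanish at the root, solve the problem on the left. After scaling, its data are $O(\ell)$-bit integers.

Finally, clip the prices to the original box. For large $C$, the rounding and this last clipping lose less than $\delta/8$. ∎

**The complete solver.**

> **Solve**
> *Input:* a two-sparse function $F$ on $[-W,W]^n$, error $\epsilon$. *Output:* an $\epsilon$-minimizer.
> 1. $x:=\mathbf 0$.
> 2. Repeat $O(\log(mW/\epsilon))$ times:
>    - form the interpolant $\tilde F$ of $F$ around $x$, as in Lemma 2.2;
>    - convert $\tilde F$ to a bracketed program, as in the proof of Theorem 4.1;
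>    - run SolveBracketed on it, obtaining $(x^+,x^-,y)$;
>    - $x:=(x^+-x^-)/2$.
> 3. Return $x$.
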